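# A schedule generation scheme that reaches every active schedule exactly once for the job-shop problem with sequence-dependent setup times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study schedule generation schemes (SGSs) for the job-shop problem with sequence-dependent setup times and positive processing times. The serial SGS generates all active schedules, but with repetitions. We give an SGS whose enumeration tree has exactly one leaf for each active schedule and no other leaf. For $n$ jobs and $N$ operations, the tree has depth $nN$ and the children of a node are computed in $O(n^2N^2\log n)$ time. The scheme is therefore dominant, and it lists the active schedules with polynomial delay in polynomial space.

The scheme may withdraw operations that it has already scheduled. We prove two lower bounds for polynomial-time schemes that never do so. Unless P = NP, no appending SGS is both active and dominant. Unless NP = ZPP, no appending or insertion SGS whose eligible set depends only on the instance and the current partial schedule generates all active schedules with a tree of size polynomial in $N$ and in their number. The second bound uses release dates and jobs that skip machines.

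## Introduction

A constructive scheduling method has two components: a rule that takes decisions, and a schedule generation scheme (SGS) that determines which decisions are possible. The possible sequences of decisions form a tree. A heuristic follows one branch, and an enumeration method explores them all. For regular objectives, that is, objectives non-decreasing in the completion times, it suffices to search among active schedules. One would therefore like every leaf to be an active schedule, every active schedule to be a leaf, and no schedule to appear twice. For the job-shop problem without setup times, the algorithm of Giffler and Thompson (1960) has these three properties.

Artigues, Lopez and Ayache (2005) examined what remains of them in the job-shop problem with sequence-dependent setup times (SDST-JSP). Under the triangle inequality, they proved that the serial SGS (see Kolisch (1996)) generates active schedules and is dominant, meaning that one of its leaves is optimal. However, with $n$ jobs of $m$ operations, its tree has $(nm)!/(m!)^n$ leaves however few active schedules there are. They also tried to extend the Giffler-Thompson algorithm. Their appending versions can produce non-active schedules, and their insertion versions can miss the optimum.

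Later work includes the branch and bound method of Artigues and Feillet (2008) for the SDST-JSP, and the dominance rules of Gacias, Artigues and Lopez (2010) for parallel machines with setup times. Moumene and Ferland (2008) reduce the redundancy of the serial SGS in project scheduling, and Palacios et al. (2014) analyse SGSs for fuzzy durations. To our knowledge, no polynomial-time SGS with the three properties has been given for the SDST-JSP.

We give such a scheme for positive processing times (Theorem 1). It does not need the triangle inequality, and it extends to alternative machines and arbitrary acyclic precedence graphs (Theorem 2). Unlike the classical schemes, it may eject scheduled operations. Theorems 3 and 4 explain this choice. Unless P = NP, no polynomial-time definition of the conflict set makes an appending SGS both active and dominant. Unless NP = ZPP, even an insertion SGS cannot generate all active schedules with a tree of size polynomial in the number of operations and of active schedules, if its eligible set is computed in polynomial time from the instance and the current partial schedule alone. This last result uses initial setups as release dates and lets jobs skip machines.

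The idea of adding an element, ejecting those in conflict with it, and keeping the result only under a canonical father is due to Tsukiyama et al. (1977) and was generalized by Lawler, Lenstra and Rinnooy Kan (1980). Conte et al. (2019) extended it to commutable set systems, a class that contains the system of active partial schedules. Our rounds play the part of their layers. Conte et al. (2022) and Brosse, Limouzy and Mary (2022) give further general listing methods, and Kokologiannakis et al. (2022) use a related mechanism in program verification.

The bounds for set systems are stated in terms of the ground set. Here this is the set of all pairs (operation, start time), which can be exponentially large. Those methods may be adaptable to our listing problem, but they do not bound the depth of the tree by a polynomial in the number of operations. An SGS needs such a bound, since it must be able to build any given schedule in polynomial time. Negative results in the spirit of ours were obtained by Hurink and Knust (2001) for list scheduling on parallel machines, by Conte and Tomita (2022) for clique enumeration, and by Herbreteau, Larroze-Jardiné and Walukiewicz (2025) for partial-order reduction.

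Section 1 states the problem. Section 2 presents the new scheme, Section 3 proves the lower bounds, and Section 4 discusses what is left open.

## 1. The job-shop problem with sequence-dependent setup times

There are $n\ge 2$ jobs with $N$ operations in total. A job is a chain of operations on pairwise distinct machines, and it need not visit every machine. Operation $o$ has a duration $p_o\ge1$ and an initial setup time $r_o=s_{0,o}\ge0$, which acts as a release date. For distinct operations $a,b$ of one machine there is a setup time $s_{a,b}\ge0$, and we put $d_{a,b}=p_a+s_{a,b}$. All data and start times are integers. As in Artigues, Lopez and Ayache (2005), the start times must satisfy

(1) $\quad t_o\ge r_o$,

(2) $\quad t_o\ge t_a+p_a$, if $a$ is the job predecessor of $o$,

(3) $\quad t_b\ge t_a+d_{a,b}$ or $t_a\ge t_b+d_{b,a}$, if $a\ne b$ share a machine.

The triangle inequality is the condition

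(4) $\quad s_{a,c}\le s_{a,b}+s_{b,c}$, for distinct operations $a,b,c$ of one machine.

We do not assume (4) in Section 2. All instances built in Section 3 satisfy it.

*Example* 1

The following instance is taken from Artigues, Lopez and Ayache (2005). Job 1 consists of $a$ (machine 1, duration 2) and $a'$ (machine 2, duration 1). Job 2 consists of $b$ (machine 2, duration 5) and $b'$ (machine 1, duration 2). The non-zero setup times are $r_a=1$, $r_{b'}=2$, $s_{a,b'}=10$ and $s_{b',a}=3$. There are three active schedules. The serial tree has six leaves, and both extended Giffler-Thompson schemes miss the optimal makespan 13.

## 2. An active SGS without repetitions

### 2.1. General principles and definitions

A *placement* is a pair $(o,t)$ made of an operation and a start time. Two distinct placements *clash* if they concern the same operation or violate (3). A *partial schedule* is a set of placements without clashes that contains an initial segment of each job and satisfies (1) and (2). It is a *schedule* if it contains all operations.

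Let $X$ be a partial schedule, and let $o$ be an operation whose job predecessor, if it has one, is in $X$. The *ready time* $\rho_o$ is the smallest time allowed by (1) and (2). A time $\tau$ is *blocked* for $o$ by an operation $a\neq o$ of $X$ on the same machine if

(5) $\quad t_a-d_{o,a}<\tau<t_a+d_{a,o}$.

If $o$ is the first unscheduled operation of job $j$, it is called *available*. Its earliest insertion time $\mathrm{ES}(X,o)$ is the smallest unblocked $\tau\ge\rho_o$. We call $(o,\mathrm{ES}(X,o))$ the *offer* of $X$ for job $j$. A finished job has no offer. The serial SGS starts from $\emptyset$ and adds an arbitrary offer at each step.

*Definition* 1

A partial schedule is *active* if none of its operations can be given an earlier feasible start time while the others stay in place.

Repeated left shifts turn any schedule into an active one. Hence the active schedules are dominant for every regular objective.

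*Lemma* 1

Let $X$ be a partial schedule.

(a) $X$ is active if and only if, for every $(o,t)\in X$, every $\tau$ with $\rho_o\le\tau<t$ is blocked for $o$. An operation blocking such a time precedes $o$ on its machine.

(b) If $X$ is active, then $t_o$ is the maximum of $\rho_o$ and of the values $t_a+d_{a,o}$ over the operations $a$ preceding $o$ on its machine. In particular, an active schedule is determined by its machine sequences.

(c) If $X$ is active, it remains active when one of its offers is added.

(d) If $X$ is strictly contained in an active schedule $S$, then some offer of $X$ belongs to $S$.

*Proof*

Moving $o$ to a time $\tau\in[\rho_o,t)$ can violate only (3). An operation $a$ that follows $o$ has $t_a\ge t+d_{o,a}$, so it does not block $\tau$. This gives (a).

The maximum in (b) is at most $t_o$, and no operation preceding $o$ blocks it. By (a) it equals $t_o$. Statement (c) follows from (a), since blocked times remain blocked.

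For (d), take a placement $(o,t)$ of $S\setminus X$ with smallest $t$. The job predecessor of $o$ and the operations preceding $o$ on its machine start before $t$, so they are in $X$. Thus $o$ is available, and (a) gives $\mathrm{ES}(X,o)=t$. □

### 2.2. Justified runs

We examine the jobs in a fixed cyclic order. Let $L=nN$. For $1\le q\le L$, let $j(q)\in\{1,\dots,n\}$ be congruent to $q$ modulo $n$. The $L$ steps are divided into $N$ consecutive *rounds* of $n$ steps.

*Definition* 2

A *run* of length $q$ is a sequence $X_0=\emptyset,X_1,\dots,X_q$ obtained as follows. At step $i$, the offer of $X_{i-1}$ for job $j(i)$ is either *accepted*, and added to give $X_i$, or *refused*. If it is refused or does not exist, then $X_i=X_{i-1}$. The *result* of the run is $X_q$. The run is *justified* if every refused offer clashes with a placement of its result. The set of results of justified runs of length $q$ is denoted by $\mathcal J_q$.

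A justified run accepts exactly the offers that belong to its result. Hence each $X\in\mathcal J_q$ has a unique justified run of length $q$.

For a partial schedule $Q$, let $C_q(Q)$ be the result of the run of length $q$ that accepts an offer if and only if it clashes with no placement of $Q$. The justified run of $X\in\mathcal J_q$ follows this rule with $Q=X$, so

(6) $\quad C_q(X)=X$ for all $X\in\mathcal J_q$.

*Lemma* 2

$\mathcal J_L$ is the set of active schedules.

*Proof*

Consider a justified run of length $L$. Its result $X_L$ is active by Lemma 1(c). If every round accepts an offer, then $X_L$ contains all $N$ operations.

Otherwise the partial schedule is equal to some $X$ during a whole round. All offers of $X$ are then refused, so each clashes with a placement of $X_L$, and none can be accepted later. Therefore $X_L=X$. An offer of $X$ does not clash with any placement of $X$, so $X$ has no offer and is complete.

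Conversely, let $S$ be an active schedule, and accept exactly the offers that belong to $S$. By Lemma 1(d), each round accepts an offer until $S$ is reached. Hence the result is $S$. A refused offer clashes with the placement of the same operation in $S$, so the run is justified. □

The next lemma is the reason for using a fixed order of the jobs. It shows that accepting additional offers never delays a placement of $Q$ to a later step.

*Lemma* 3

If $Q$ is the result of any run of length $q$, then $Q\subseteq C_q(Q)$ and $C_q(Q)\in\mathcal J_q$.

*Proof*

Let $(X_i)$ be the given run and $(Y_i)$ the run defining $C_q(Q)$. We prove $X_i\subseteq Y_i$ by induction. Assume that $X_{i-1}\subseteq Y_{i-1}$ and that the first run accepts $v=(o,t)$ at step $i$. Since $v\in Q$, no placement of $Y_{i-1}$ clashes with $v$.

If $o$ is scheduled in $Y_{i-1}$, its placement must therefore be $v$. Otherwise $o$ is available in $Y_{i-1}$, with the same ready time as in $X_{i-1}$. The times in $[\rho_o,t)$ are blocked in $X_{i-1}$, hence in $Y_{i-1}$, and $t$ is not blocked. So the second run is offered $v$, and accepts it because $v\in Q$.

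Thus $Q\subseteq Y_q$. Every offer refused by the second run clashes with a placement of $Q$, so this run is justified. □

### 2.3. The ejection SGS

*Definition* 3

Let $q\ge1$, and let $X\in\mathcal J_q$ have the justified run $X_0,\dots,X_q$. The *father* of $X$ at level $q$ is $C_{q-1}(X_{q-1})$.

By Lemma 3, the father belongs to $\mathcal J_{q-1}$. We thus obtain a tree whose nodes are the pairs $(q,X)$ with $X\in\mathcal J_q$, rooted at $(0,\emptyset)$. It remains to compute the children of a node.

Let $Y\in\mathcal J_{q-1}$. A *candidate* is a placement $(o,t)$ such that:

- $o$ belongs to job $j(q)$ and is available or already scheduled in $Y$;
- $t=\rho_o$, or $t=t_a+d_{a,o}$ for an operation $a\ne o$ of $Y$ on the machine of $o$.

Since the machines of a job are distinct, there are at most $N$ candidates. For a candidate $v$, let $R_{q-1}(Y,v)$ be the result of the run of length $q-1$ that accepts an offer if and only if it belongs to $Y$ and does not clash with $v$. This is the part of $Y$ that is retained when $v$ is added. The rest is ejected.

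*Lemma* 4

Let $1\le q\le L$ and $Y\in\mathcal J_{q-1}$.

(a) If job $j(q)$ is finished in $Y$, then $Y$ itself is a child of $Y$. Otherwise, adding to $Y$ its offer for $j(q)$ gives a child.

(b) Let $X$ be a child of $Y$, with justified run $X_0,\dots,X_q$. Either this run has no offer at step $q$ and $X=Y$, or it accepts a candidate $v$ at step $q$ and $X_{q-1}=R_{q-1}(Y,v)$.

*Proof*

For (a), extend the justified run of $Y$ by one step, accepting the offer if there is one. The extended run is justified, and the father of its result is $Y$ by (6).

For (b), put $Q=X_{q-1}$. By Lemma 3, $Q\subseteq C_{q-1}(Q)=Y$. If there is no offer at step $q$, then $X=Q\in\mathcal J_{q-1}$, and (6) gives $X=Y$.

Otherwise let $v=(o,t)$ be the offer. It is accepted, since a refusal would have to be justified by a placement of $Q$. By (5), the time $t=\mathrm{ES}(Q,o)$ is $\rho_o$ or a value $t_a+d_{a,o}$ with $a$ in $Q$. As $Q\subseteq Y$, the placement $v$ is a candidate.

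Now consider the first $q-1$ steps of the run. An accepted offer belongs to $Q\subseteq Y$ and does not clash with $v$. A refused offer clashes with $v$ or with a placement of $Q$, and in the second case it is not in $Y$. These steps therefore follow the rule defining $R_{q-1}(Y,v)$. □

This leads to the scheme of Figure 1.

> **Algorithm** EjectionSGS
>
> Set $Y=\emptyset$. For $q=1,\dots,L$ do:
>
> 1. Set $\Gamma=\{Y\}$ if job $j(q)$ is finished in $Y$, and $\Gamma=\emptyset$ otherwise.
> 2. For each candidate $v$, compute $Q=R_{q-1}(Y,v)$. Add $Q\cup\{v\}$ to $\Gamma$ if
>    - (i) $v$ is the offer of $Q$ for job $j(q)$,
>    - (ii) every offer refused in computing $Q$ clashes with a placement of $Q\cup\{v\}$, and
>    - (iii) $C_{q-1}(Q)=Y$.
> 3. Replace $Y$ by a member of $\Gamma$, chosen by any rule.
>
> Return $Y$.

*Figure* 1. The ejection SGS

*Theorem* 1

For every instance of the SDST-JSP with positive durations, with or without the triangle inequality, every leaf of the tree of EjectionSGS is an active schedule, and every active schedule appears at exactly one leaf. The tree has depth $nN$. Each node above the last level has between $1$ and $N+1$ children, which are computed in $O(n^2N^2\log n)$ time, counting arithmetic operations at unit cost.

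*Proof*

Conditions (i) and (ii) say that the run computing $Q$, followed by the acceptance of $v$, is a justified run. Condition (iii) says that the father of its result is $Y$. With Lemma 4, this shows that $\Gamma$ is exactly the set of children of $Y$, and that $1\le|\Gamma|\le N+1$. No child is produced twice, because a child determines its justified run, and hence the offer accepted at step $q$, if any.

The tree of the scheme is therefore the tree of Definition 3. Its leaves are the members of $\mathcal J_L$, each appearing once. By Lemma 2 these are the active schedules.

A machine carries at most $n$ operations. An offer is found in $O(n\log n)$ time by sorting the intervals (5), and a placement is tested against a partial schedule in $O(n)$ time. A run thus costs $O(n^2N\log n)$. A node requires two runs for each of at most $N$ candidates. □

*Corollary* 1

For positive durations, EjectionSGS is dominant for every regular objective. The active schedules can be listed without repetition with delay $O(n^3N^3\log n)$, in polynomial space. The unique sequence of decisions leading to a given active schedule can be computed in polynomial time.

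*Proof*

Dominance holds because all active schedules are leaves. A depth-first traversal expands at most $L$ nodes before the first leaf and between consecutive leaves, and it stores at most $L$ sets $\Gamma$. Every time value involved is a sum or difference of $O(N)$ input numbers. For the last statement, apply Definition 3 $L$ times. □

*Example* 1 (continued)

Write a partial schedule as $(t_a,t_{a'},t_b,t_{b'})$, with a dash for an unscheduled operation. Levels 1 and 2 have the single nodes $(1,-,-,-)$ and $(1,-,0,-)$. The latter has two children: $(1,5,0,-)$, and $(1,3,-,-)$, in which $b$ has been ejected.

The node $(1,5,0,-)$ also has two children: $(1,5,0,13)$, and $(-,-,0,5)$, in which $a$ and $a'$ have been ejected. There is no other branching. The leaves are $(1,5,0,13)$, $(1,3,4,13)$ and the optimal schedule $(10,12,0,5)$.

*Zero durations*

If zero durations are allowed, the leaves are still exactly the distinct outputs of the serial SGS. Only Lemma 2 needs a change. A complete result of a run is a serial output by definition. Conversely, let $X$ be strictly contained in a serial output $S$, and let $v$ be the first placement outside $X$ in a serial construction of $S$. Then $v$ is an offer of a subset of $X$ and clashes with nothing in $X$, so it is an offer of $X$. This replaces Lemma 1(d).

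### 2.4. Alternative machines and general precedence constraints

In a *disjunctive problem with modes*, the precedence constraints (2) are given by an arbitrary acyclic graph. Each operation is performed in one of its modes, and each mode has a release date and a positive duration. For specified pairs of modes of distinct operations, a constraint (3) with positive values $d$ applies when both modes are selected. A schedule is active if no operation can start earlier in its selected mode while the others stay in place. This model covers flexible job shops, open shops and parallel machines with precedence constraints, with setup times in the sense of (3).

*Theorem* 2

A disjunctive problem with $N$ operations and $\nu$ modes in total has an SGS of depth $\nu N$, with polynomial time per node, whose leaves are the active schedules, each appearing once.

*Proof*

A placement now also specifies a mode, and distinct placements of one operation still clash. Let a round examine the $\nu$ modes in a fixed order. A mode has an offer when its operation is unscheduled and all its predecessors are scheduled. The offer is the earliest feasible placement in that mode.

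Predecessors of an operation, and operations blocking one of its earlier times, still start strictly before it. Hence the characterization in Lemma 1(a) holds, and so do parts (c) and (d). The proofs of Lemmas 2 to 4 then apply with "mode" in place of "job", and "has no offer" in place of "is finished". The candidates are the placements in the current mode at the ready time or at the right end of an interval (5), provided that all predecessors of the operation are in $Y$. There are at most $N$ of them, and the proof of Theorem 1 applies. □

## 3. Limits of greedy SGSs

A *greedy* SGS, in the framework of Artigues, Lopez and Ayache (2005), never changes a start time. At a node with partial schedule $X$, it computes a set $E$ of available operations, called the eligible set. It has one child $X\cup\{(o,t)\}$ for each $o\in E$. In an *insertion* SGS, $t=\mathrm{ES}(X,o)$. In an *appending* SGS, $t$ is the earliest feasible time at which $o$ follows all operations of $X$ on its machine.

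### 3.1. Appending SGSs

*Theorem* 3

Consider an appending SGS whose eligible set is computed in polynomial time from the instance and the previous decisions, and is non-empty until the schedule is complete. If it generates only active schedules and is dominant for the makespan, then P = NP. This holds even if it is used only on instances that satisfy (4), have zero initial setup times, and in which every job visits every machine.

*Proof*

We reduce from the Hamiltonian path problem. Let $G$ have $\ell\ge2$ vertices and put $D=2\ell+4$. The machines are $B$, $M$, $H$, and one machine $P_v$ for each vertex $v$. The jobs are as follows, with the machine and the duration in brackets:

- one job $w_1\,[B,2]$, $w_2\,[M,1]$, $w_3\,[H,1]$;
- for each $v$, a job $h_v\,[H,1]$, $z_v\,[P_v,1]$, $x_v\,[B,2]$;
- for each $v$, a job $a_v\,[P_v,1]$, $b_v\,[M,1]$.

Let $s_{h_u,h_v}$ be 1 if $uv$ is an edge and 2 otherwise. Let $s_{w_3,h_v}=1$, $s_{h_v,w_3}=D+4$ and $s_{a_v,z_v}=D$. The other setup times between these operations are zero.

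At the end of each job, add a *filler* operation on each machine that it misses. A filler has duration $1/N$, where $N$ is the final number of operations. The setup time into a filler is zero, and the setup time from a filler to an original operation is $D+4$. Multiplying all data by $N$ makes them integers; we keep the unscaled values below.

Inequality (4) holds among the original operations. It also holds when a filler is involved, since then its left side is zero or its right side is at least $D+4$.

Let $Z$ be the sequence of decisions $w_1,w_2,w_3$, which starts these operations at times $0,2,3$. One can test in polynomial time whether the SGS allows $Z$ from the root. We show that it does so if and only if $G$ has a Hamiltonian path.

Suppose that there is such a path. After $Z$, if $v$ is its $i$-th vertex, start $h_v$ at $3+2i$, $z_v$ at $4+2i$, $x_v$ and $a_v$ at $5+2i$, and $b_v$ at $6+2i$. These operations end by $D+3$. Processing the fillers one after another gives a makespan below $D+4$.

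Hence $w_3$ is first on $H$ in every optimal schedule. Moreover $z_v$ precedes $a_v$, since otherwise $z_v$ starts at $D+1$ or later and $x_v$ ends at $D+4$ or later. An appending SGS selects operations in an order compatible with the jobs and the machine sequences. To build an optimal schedule, it must select every $h_v$ after $w_3$, and every $a_v$ after $z_v$. Its first three decisions are therefore $Z$. By dominance, $Z$ is allowed.

Suppose now that there is no Hamiltonian path but that $Z$ is allowed. Continue to a leaf, which is an active schedule. In it, $w_2$ is first on $M$ and $w_3$ is first on $H$. Let $h_v$ be the last of the operations $h_u$. At least one setup of length 2 is needed between these operations, so $h_v$ ends at $D+1$ or later. Thus $z_v$ does not block time 0 for $a_v$. Neither does a filler, because fillers start at time 2 or later. So $a_v$ starts at 0 and $b_v$ is ready at 1.

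All other operations on $M$ start at time 2 or later, so time 1 is not blocked for $b_v$. But $b_v$ was appended after $w_2$, which contradicts Lemma 1(a). □

### 3.2. Insertion SGSs and pruning

Insertion achieves dominance, as the serial SGS shows. The next theorem concerns the size of the tree. We allow $E$ to be empty, so that pruning rules are covered; such a node counts as a leaf. Let $\alpha$ be the number of active schedules of the instance.

*Theorem* 4

Let $\gamma\ge1$ be a constant. Consider an appending or insertion SGS whose eligible set is a polynomial-time function of the instance and the current partial schedule. Suppose that, on every instance of Section 1 satisfying (4), its tree has at most $(N\alpha)^\gamma$ leaves, and that these include all active schedules. Then NP = ZPP. Here, as in Section 1, initial setup times are arbitrary and jobs may skip machines.

We use the following consequence of the PCP theorem (Feige et al. (1996), Arora et al. (1998)). For every fixed $\varepsilon>0$, given a graph $G$ whose vertex set $V$ is partitioned into $k$ non-empty cliques, called *classes*, it is NP-hard to distinguish between two cases:

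- *positive*: $G$ has an independent set of size $k$;
- *negative*: every independent set of $G$ has size at most $\varepsilon k$.

We take $\varepsilon=1/(26\gamma)$. From $G$ we build an instance and a large family of partial schedules. In the positive case, the tree must contain the whole family. In the negative case, it is too small to contain more than half.

*The instance*

Let $N_0=1+2|V|+2g$, where $g$ is the number of edges, and let $K=kN_0^2$. There are $K$ *stages* $i=0,\dots,K-1$, and each class is assigned $K/k$ of them. Stage $i$ has a machine $M_i$ and three machines $P_j$, where $j=3i+\beta$ and $\beta\in\{0,1,2\}$. There is also a machine $M_*$, a machine for each edge, and a machine for each class. Put

$$T_i=11i,\qquad T_*=11K,\qquad \theta_j=T_i+\beta,$$

$$D=T_*+N+6K,\qquad D_j=D-2j,\qquad \Lambda=(N+2)D,$$

where $N$ is the number of operations listed below. Note that $D_j>T_*+N$.

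Setup times depend only on the first operation: $s_{a,b}=\sigma_a$. Hence (4) holds. Unless stated otherwise, an operation has duration 1, release date 0 and $\sigma=0$.

- The *main job* performs $u_{3i},u_{3i+1},u_{3i+2},w_i$ for $i=0,\dots,K-1$, and then $w_*$. Operation $u_j$ uses $P_j$, operation $w_i$ uses $M_i$ and has duration 3, and $w_*$ uses $M_*$.
- For each $j=3i+\beta$, a *helper job* performs $f_j$ and then $e_j$. Operation $f_j$ uses $P_j$, has release date $\theta_j$, and has $\sigma=D_j-\theta_j-1$. Operation $e_j$ uses $M_i$ and has release date $T_i+4+\beta$. Its duration is 2 if $\beta=2$.
- For each $v\in V$, a *vertex job* begins with an operation on $M_*$ of release date $T_*$. It then has an operation with $\sigma=\Lambda$ on the machine of each edge at $v$, followed by an operation on the machine of its class. Finally it has an operation $z_{v,j}$ on each $P_j$ in the stages of its class, in decreasing order of $j$.

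Exactly $N_0$ operations use $M_*$, an edge machine or a class machine, and $N\le N_0+10K+3K|V|$. The *nominal* times of $u_j$, $w_i$ and $w_*$ are $\theta_j$, $T_i+8$ and $T_*$.

For $y\in\{0,1\}^K$, let $F_y$ consist of the main job at its nominal times and, in each stage $i$, the two helper jobs $j=3i+y_i$ and $j=3i+2$. In these, $f_j$ starts at $\theta_j+1$ and $e_j$ at its release date. Call $y$ *good* if the tree has a path from the root to $F_y$ on which all partial schedules are active.

*Lemma* 5

Each $F_y$ is an active partial schedule, and it is its only active subset containing $w_*$. One can decide in polynomial time whether $y$ is good.

*Proof*

Feasibility follows from the stated times. Only the $f_j$ and the $w_i$ start after their ready times. For $f_j$, the time $\theta_j$ is blocked by $u_j$ and by nothing else.

Operation $w_i$ is ready at $T_i+3$. This time is blocked by $e_{3i+y_i}$ only. The times $T_i+4,\dots,T_i+7$ are blocked by $e_{3i+2}$, and the last of them by $e_{3i+2}$ only. Hence $F_y$ is active.

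It also follows that an active subset containing $w_i$ contains all eight placements of $F_y$ in stage $i$. If it contains any placement of a stage $i>0$, then it contains some $u_j$ of that stage, and hence $w_{i-1}$. If it contains $w_*$, then it contains every $w_i$ and equals $F_y$.

So $F_y$ has at most $2^8K+1$ active subsets. Since the eligible set depends only on the current partial schedule, a graph search on these subsets decides whether $y$ is good. □

*Lemma* 6

In the positive case, every $y$ is good.

*Proof*

Let $I$ be an independent set with one vertex in each class. Extend $F_y$ by earliest insertion, first with the jobs of $I$, one job after another, and then with all remaining operations. By Lemma 1(c), this gives an active schedule $S$.

When the job of $v\in I$ is inserted, its edge machines and its class machine are empty. It is therefore ready for its first machine $P_j$ by time $T_*+N<D_j$. On each $P_j$ it finds only $u_j$ and possibly $f_j$, and the setup after $f_j$ ends at $D_j+1$. If $z_{v,j}$ is ready by $D_j$, it thus ends by $D_j+2$, which is at most $D_{j'}$ for $j'<j$. By induction, every $z_{v,j}$ is ready by $D_j$.

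If $f_j$ is not in $F_y$, then $z_{v,j}$ starts when it is ready, at a time in $(T_*,D_j]$. This clashes with $(f_j,\theta_j+1)$. Hence such an $f_j$ starts after $\theta_j+1$ in $S$.

By assumption, some path of the tree leads to $S$. Every partial schedule $X$ on it is an active subset of $S$. For an insertion SGS this is Lemma 1(c). For an appending SGS, $X$ contains all operations that precede one of its own on a machine in $S$, so Lemma 1(a) applies.

We claim that $X\subseteq F_y$ as long as $X$ does not contain $w_*$. Otherwise take an earliest placement $(o,t)$ of $X\setminus F_y$. Since $F_y$ consists of whole jobs, $o$ is the first operation of its job. So either $o=f_j$ and $t>\theta_j+1$, or $o$ uses $M_*$ and $t>T_*$. The time $\theta_j+1$, respectively $T_*$, must be blocked for $o$ by an earlier operation of $X$. That operation belongs to $F_y$ and is not $w_*$. No such operation blocks this time, which proves the claim.

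The first node of the path that contains $w_*$ is thus an active subset of $F_y$. By Lemma 5, it equals $F_y$. □

*Lemma* 7

In the negative case, $\alpha\le N_0!\,(4K+1)\,2^{13(\varepsilon K+1)}$.

*Proof*

Fix an active schedule. By Lemma 1(b), it suffices to count its possible machine sequences. We repeatedly use Lemma 1(a).

*Remote operations.* Call an operation *remote* if it starts at time $\Lambda$ or later. By Lemma 1(b), a start time is a release date plus at most $N-1$ terms of the form $p_a$ or $p_a+\sigma_a$. For a non-remote operation, no term involves $\Lambda$. The release date and all terms are then at most $D$, so the operation starts by $ND$.

On a machine other than an edge machine, the time $(N+1)D$ is therefore never blocked. An operation on such a machine can thus be remote only if its job predecessor is remote. In particular, the main job and the helper jobs have no remote operation.

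Call a vertex $v$ *fast* if its operation on the class machine is not remote. If $v$ is fast, no $z_{v,j}$ is remote; otherwise all of them are. The second operation on an edge machine is remote, so the fast vertices form an independent set. There is at most one in each class, and there are at most $\varepsilon k$ in all. Call a stage *exposed* if its class has a fast vertex. At most $\varepsilon K$ stages are exposed.

On each $P_j$, the remote operations come last. We claim that they start at their ready times, and hence keep the order of the class machine. Their ready times are distinct integers greater than $\Lambda$, because their job predecessors are remote and share a machine. If some of them are delayed, take the delayed one with the smallest ready time $\rho$. This time can be blocked only by another remote operation starting exactly at $\rho$. That operation has a smaller ready time and is also delayed, a contradiction.

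*The main job.* Let $x$ be the first of the $4K$ operations $u_j,w_i$ that does not start at its nominal time, if there is one.

Suppose that $x=u_j$. Its ready time $\theta_j$ is blocked by a preceding operation. This must be $f_j$, since all $z_{v,j}$ start after $T_*$. So $u_j$ starts at $D_j$ or later. Every subsequent stage is then *late*: each of its operations $u_{j'}$ starts after $D_{j'}$, and its operation $w_{i'}$ starts after $T_*$.

Suppose that $x=w_i$. We first show that $w_i$ starts by $T_i+6$. Each $u_j$ of stage $i$ is nominal, so $f_j$ either starts at $\theta_j+1$ or follows some $z_{v,j}$. Accordingly, $e_j$ is either ready at its release date, in which case we call it *prompt*, or starts after $T_*\ge T_i+11$.

Assume that $w_i$ starts after $T_i+6$. Then $e_{3i}$ and $e_{3i+1}$, if prompt, start at $T_i+4$ and $T_i+5$, since nothing blocks these times. The time $T_i+6$ must be blocked for $w_i$ by a preceding operation, and only a prompt $e_{3i+2}$ can do this. No operation preceding $e_{3i+2}$ blocks its release date, so it occupies $[T_i+6,T_i+8]$. Then $w_i$ starts at $T_i+8$, contrary to the choice of $x$.

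So $w_i$ ends by $T_{i+1}-2$. Every subsequent stage $i'$ is then *early*: each of its operations $u_j$ starts by $\theta_j-2$, and $w_{i'}$ starts by $T_{i'}+1$. Indeed, by induction these operations are ready by the stated times. They start when ready, because no other operation starts before $\theta_j$ on $P_j$, or before $T_{i'}+4$ on $M_{i'}$.

*Counting.* Consider a stage $i$ that is not exposed and does not contain $x$. Its main operations are all nominal, all early or all late, and $x$ determines which.

In the nominal and early cases, $u_j$ precedes $f_j$, and $f_j$ starts by $\theta_j+1$. In the late case, $f_j$ starts at $\theta_j$ and precedes $u_j$. In all cases the three operations $e_j$ are ready at their release dates. Since $w_i$ ends by $T_i+4$ or starts at $T_i+8$ or later, they start at these dates. The sequences of the stage are therefore determined by $x$ and by the sequence on its class machine.

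There are at most $\varepsilon K+1$ other stages. In each of them, every $P_j$ has at most three non-remote operations and $M_i$ has four operations. This gives at most $(3!)^3\,4!<2^{13}$ possibilities per stage. Finally, there are $4K+1$ possibilities for $x$, including its absence, and at most $N_0!$ for the sequences on the remaining machines. □

*Proof of Theorem 4*

Choose $y$ uniformly at random, and answer "positive" if and only if $y$ is good. This takes polynomial time by Lemma 5. In the positive case the answer is always correct, by Lemma 6.

In the negative case, Lemma 7 and $K\ge N_0^2$ give

$$\log_2\big((N\alpha)^\gamma\big)\le 13\gamma\varepsilon K+O(\sqrt K\log K)=K/2+O(\sqrt K\log K).$$

This is at most $K-1$, except for graphs of bounded size, which can be treated directly. Distinct good vectors give distinct nodes at depth $8K+1$, so there are no more good vectors than leaves. The answer is thus wrong with probability at most $1/2$.

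Hence NP ⊆ coRP. It follows that NP = coNP ⊆ RP, and so NP = ZPP. □

Table 1 compares the active schemes on instances with $m$ operations per job, positive durations and the triangle inequality. The first two rows concern the schemes of Artigues, Lopez and Ayache (2005).

*Table* 1. Active SGSs for the SDST-JSP

| SGS | Greedy | Steps | All active schedules | Dominant | Leaves |
|---|---|---|---|---|---|
| Serial | Yes | $N$ | Yes | Yes | $N!/(m!)^n$ |
| Extended Giffler-Thompson 1 and 2 | Yes | $N$ | No | No | not analysed |
| Ejection | No | $nN$ | Yes | Yes | exactly $\alpha$ |

## 4. Concluding remarks

With ejections, the three properties of the Giffler-Thompson algorithm can be recovered in the presence of sequence-dependent setup times. For positive durations, the decision sequences of EjectionSGS are in bijection with the active schedules, and both directions of the bijection are computable in polynomial time.

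These results are theoretical, and we have not tested the scheme on benchmarks. A single pass has a much larger worst-case cost than a pass of the serial SGS. Moreover, a lower bound computed by fixing the partial schedule of a node need not be valid for its descendants, since operations may be ejected. Using the scheme in branch and bound would require other bounds.

Theorem 4 leaves open insertion schemes whose eligible set depends on the whole order of the previous decisions. Cumulative resources are not covered either, because Lemma 4 relies on every conflict involving only two operations.
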